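\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{g}}
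\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\LL}{\boldsymbol{\Lambda}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}

\title[A short proof of the infinite-width limit]{A short proof of the infinite-width limit\\ of deep linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 60B20.}

\begin{document}

\begin{abstract}
Chizat, Colombo, Fern\'andez-Real and Figalli showed that gradient descent on a randomly initialized three-layer linear neural network converges, as the width $m$ grows, to gradient descent on an explicit deterministic network of infinite width. We give a short, self-contained proof of their theorem. The weights are expanded along Chebyshev polynomials of the initial middle layer, applied to the initial outer layers. This expansion is exact at every width, and $m$ enters the equations for its coefficients only through two Gram matrices.

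The proof covers non-Gaussian initializations with finite moments. It also improves the bound on the mean square error of the predictor from $m^{-1+\varepsilon}$ to the optimal $m^{-1}$.
\end{abstract}

\maketitle

\section{Introduction}

Infinite-width limits replace the training of a large random neural network (NN) by a deterministic evolution. Under the Maximal Update Parameterization ($\mu$P) of Yang and Hu~\cite{YH}, this evolution remains non-linear in the parameters. From three layers on it is also hard to describe, because every step of Gradient Descent (GD) reuses the same large random matrix and its transpose.

For three-layer \emph{linear} NNs, Chizat, Colombo, Fern\'andez-Real and Figalli~\cite{CCFF} found a complete description: the limit is GD on an infinite linear NN whose middle layer starts from an explicit matrix $\LL$ of zeros and ones. Their proof expands the weights in a family of random vectors defined by sums over loopless chains of indices. Most of the work goes into two tasks:
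\begin{itemize}
\item computing all joint moments of this family by counting graphs, and showing that the random matrix acts on it approximately as $\LL$ does;
\item following the resulting remainders, which are arrays of growing size, through the iterations of GD.
\end{itemize}

In this paper we prove their main theorem without carrying out either task. We \emph{define} the family by requiring that the random matrix act on it exactly as $\LL$ does. The expansion of the weights then has no remainder, and its coefficients solve the limit system with two Gram matrices inserted. All that we need to know about the family follows from one estimate: the entries of a non-constant Chebyshev polynomial of the symmetrized random matrix are of order $m^{-1/2}$. We prove it by induction on the degree, removing one row and one column.

Apart from elementary inequalities, the only results used without proof are the Borel--Cantelli lemma, L\'evy's continuity theorem and Slutsky's theorem.

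\subsection{Related work and other approaches}
The closest work is~\cite{CCFF}. The theorem, the limit system, and the plan of expanding the weights in an almost orthonormal Gaussian family all come from there, and our definition~\eqref{eq:PQ} is the recursion of \cite[Proposition~3.3]{CCFF} with its error terms deleted. We are not aware of another proof of the full statement.

Limits under $\mu$P for general architectures are obtained by Gaussian conditioning in~\cite{YH}, and are extended to non-Gaussian weights in~\cite{GY}. Recent refinements for Gaussian weights include finite-width couplings~\cite{AD} and a central limit theorem~\cite{WBGMW}. These results allow non-linear activations, which our argument does not, and they need correspondingly more machinery. For linear NNs, the case of one hidden layer is solved in \cite[Corollary~6.2]{YH}, and deeper models are studied by dynamical mean-field theory in~\cite{BP}. Zhang and Hayou~\cite{ZH} obtain the sharp rate in the width for a different model, namely Gaussian linear residual networks trained with clipped GD.

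Our tools are classical in random matrix theory. Chebyshev polynomials are known to encode sums over non-backtracking walks, see Sodin~\cite{So}, which is what suggests using them in place of loopless chains. Their recursion is also the linear case of approximate message passing~\cite{Bo,BM}, of which a leave-one-out analysis is given in~\cite{BHX}. Entries of functions of Wigner matrices are known to fluctuate at scale $m^{-1/2}$, see~\cite{PRS,ES}, so we claim no novelty for the statement of Lemma~\ref{lem:cheb}. Its proof is a polynomial version of the Schur complement argument for the semicircle law, and Lemma~\ref{lem:forms} is the standard companion of that argument; see~\cite{BK}. Our contribution is the exact reduction of the training dynamics to these elementary facts.

\subsection{Organization of the paper}
Section~\ref{sec:results} recalls the model and states the theorem. Section~\ref{sec:family} constructs the family of vectors and finds its limit; training plays no role there. The theorem is proved in Section~\ref{sec:proof}.

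\section{Presentation of the main result}\label{sec:results}

We work with the model of~\cite{CCFF} and keep most of its notation.

\subsection{Setting}
The network of width $m$ is the map $\R^d\ni x\mapsto \langle \tilde\bV^m,\tilde\bW^m\tilde\bU^m x\rangle$, with $\tilde\bU^m\in\R^{m\times d}$, $\tilde\bW^m\in\R^{m\times m}$ and $\tilde\bV^m\in\R^m$. Fix $\tau>0$, a smooth loss $\cL:\R\times\R\to\R$, and probability measures $(\rho_\kappa)_{\kappa\ge0}$ on $\R^d\times\R$. At time $\kappa$, the three layers take a gradient step on the loss averaged over $\rho_\kappa$, with learning rates $\tau m$, $\tau$ and $\tau/m$ respectively. The dependence of $\rho_\kappa$ on $\kappa$ allows for any given sequence of mini-batches.

With primes denoting derivatives in the first variable, we assume that
\begin{equation}\label{eq:assumption}
\sup|\cL''|<\infty
\qquad\text{and}\qquad
\sup_\kappa\int|x|^2\,d\rho_\kappa(x,y)<\infty .
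\end{equation}
The loss and the data enter the dynamics only through the maps
\[
\bxi_\kappa:\R^d\to\R^d,\qquad
\bxi_\kappa(\lambda):=\int x\,\cL'(\lambda^\top x,y)\,d\rho_\kappa(x,y).
\]
As in~\cite{CCFF}, these integrals are understood to exist, since otherwise GD is not defined. By~\eqref{eq:assumption}, each $\bxi_\kappa$ is Lipschitz.

\subsection{Scale-free parameterization}
Write
\[
\tilde\bU^m=\bU^m,\qquad
\tilde\bW^m=\bX+\tfrac1m\bW^m,\qquad
\tilde\bV^m=\tfrac1m\bV^m,\qquad
\bX:=\tfrac1{\sqrt m}\bZ^m,
\]
where $\bZ^m$ does not change during training and $\bW^m(0)=0$. The entries of $\bU^m(0)$, $\bZ^m$ and $\bV^m(0)$ are all independent, with laws $\mu_U$, $\mu_Z$ and $\mu_V$ respectively. These laws do not depend on $m$, and we assume that
\begin{equation}\label{eq:laws}
\mu_U,\ \mu_Z,\ \mu_V\ \text{ have mean $0$, variance $1$, and finite moments of all orders.}
\end{equation}
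The main example is $\mu_U=\mu_Z=\mu_V=\mathcal N(0,1)$.

In these variables, the network at time $\kappa$ is $x\mapsto\lambda^m(\kappa)^\top x$, where
\[
\lambda^m(\kappa):=\tfrac1m\,\bU^m(\kappa)^\top\big[\bX+\tfrac1m\bW^m(\kappa)\big]^\top\bV^m(\kappa).
\]
With $\bxi^m_\kappa:=\bxi_\kappa(\lambda^m(\kappa))$, the training dynamics are
\begin{equation}\label{eq:finite}
\left\{
\begin{aligned}
\bU^m(\kappa+1)&=\bU^m(\kappa)-\tau\big[\bX+\tfrac1m\bW^m(\kappa)\big]^\top\bV^m(\kappa)(\bxi^m_\kappa)^\top,\\
\bW^m(\kappa+1)&=\bW^m(\kappa)-\tau\,\bV^m(\kappa)(\bxi^m_\kappa)^\top\bU^m(\kappa)^\top,\\
\bV^m(\kappa+1)&=\bV^m(\kappa)-\tau\big[\bX+\tfrac1m\bW^m(\kappa)\big]\bU^m(\kappa)\,\bxi^m_\kappa .
\end{aligned}
\right.
\end{equation}

\subsection{Limit dynamics}
Let $\LL=(\Lambda_{ij})_{i,j\ge1}$ have $\Lambda_{ij}=1$ if $j=i+d$ or $i=j+1$, and $\Lambda_{ij}=0$ otherwise. The limit network has parameters $\bA\in\R^{\infty\times d}$, $\bG\in\R^{\infty\times\infty}$ and $\bB\in\R^\infty$, which start from
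\begin{equation}\label{eq:init}
\bA(0)=\begin{pmatrix}\Id_d\\0\\ \vdots\end{pmatrix},\qquad
\bG(0)=0,\qquad
\bB(0)=\begin{pmatrix}1\\0\\ \vdots\end{pmatrix}.
\end{equation}
Its predictor is $\lambda^\infty(\kappa):=\bA(\kappa)^\top[\LL+\bG(\kappa)]^\top\bB(\kappa)$. With $\bxi^\infty_\kappa:=\bxi_\kappa(\lambda^\infty(\kappa))$, it evolves by
\begin{equation}\label{eq:limit}
\left\{
\begin{aligned}
\bA(\kappa+1)&=\bA(\kappa)-\tau[\LL+\bG(\kappa)]^\top\bB(\kappa)(\bxi^\infty_\kappa)^\top,\\
\bG(\kappa+1)&=\bG(\kappa)-\tau\,\bB(\kappa)(\bxi^\infty_\kappa)^\top\bA(\kappa)^\top,\\
\bB(\kappa+1)&=\bB(\kappa)-\tau[\LL+\bG(\kappa)]\bA(\kappa)\,\bxi^\infty_\kappa .
\end{aligned}
\right.
\end{equation}
Multiplication by $\LL$ or $\LL^\top$ raises indices by at most $d$. Hence the entries of $\bA(\kappa)$, $\bG(\kappa)$ and $\bB(\kappa)$ with an index larger than $d(\kappa+1)$ vanish, and all the products above are finite sums.

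\subsection{Main statement}
Let $\bGamma,\tilde\bGamma\in\R^{\infty\times\infty}$ be random matrices whose entries are all independent. Those in the first $d$ columns of $\bGamma$ have law $\mu_U$, those in the first column of $\tilde\bGamma$ have law $\mu_V$, and the others are $\mathcal N(0,1)$. Set
\begin{equation}\label{eq:limitweights}
\bU^\infty(\kappa):=\bGamma\bA(\kappa),\qquad
\bW^\infty(\kappa):=\tilde\bGamma\bG(\kappa)\bGamma^\top,\qquad
\bV^\infty(\kappa):=\tilde\bGamma\bB(\kappa).
\end{equation}
Following \cite[Definition~3.1]{CCFF}, arrays of growing size are said to \emph{converge in distribution} if every fixed finite collection of their entries does so jointly.

\begin{thm}[Infinite-width limit]\label{thm:main}
Let $\tau>0$, and assume \eqref{eq:assumption} and \eqref{eq:laws}. Then, for every $\kappa_*\ge0$,
\[
\big(\bU^m(\kappa),\bW^m(\kappa),\bV^m(\kappa)\big)_{0\le\kappa\le\kappa_*}
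\longrightarrow
\big(\bU^\infty(\kappa),\bW^\infty(\kappa),\bV^\infty(\kappa)\big)_{0\le\kappa\le\kappa_*}
\]
in distribution as $m\to\infty$. For every $\kappa\ge0$ and $p\ge1$ there is a constant $C_{p,\kappa}$, independent of $m$, such that
\begin{equation}\label{eq:rate}
\E\big[\|\lambda^m(\kappa)-\lambda^\infty(\kappa)\|^p\big]\le C_{p,\kappa}\,m^{-p/2}.
\end{equation}
Finally, $\lambda^m(\kappa)\to\lambda^\infty(\kappa)$ almost surely, however the networks of different widths are coupled.
\end{thm}

Some comments on the statement are in order.
\begin{enumerate}[(i)]
\item For Gaussian laws and $p=2$, this is \cite[Theorem~2.2]{CCFF}, with $m^{-1}$ in place of $m^{-1+\varepsilon}$. Assumption~\eqref{eq:laws} also covers the subgaussian initializations discussed in remarks (iv) and (v) after that theorem.
\item The rate is optimal, as the experiments in~\cite{CCFF} suggested. Indeed, $\lambda^\infty(0)=0$, while $\lambda^m(0)=m^{-3/2}\bU^m(0)^\top(\bZ^m)^\top\bV^m(0)$ satisfies $\E[\|\lambda^m(0)\|^2]=d/m$.
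\item As in~\cite{CCFF}, the theorem concerns three layers and finitely many steps. That paper also studies the limit system for large times and, formally, deeper networks. We do not revisit those separate questions.
\end{enumerate}

\section{An asymptotically independent family of vectors}\label{sec:family}

\subsection{Notation}
For a random variable $Y$ depending on $m$, we write $Y=\cO(m^{-\gamma})$ if
\[
\|Y\|_{L^p}\le C_p\,m^{-\gamma}\qquad\text{for every } 1\le p<\infty,
\]
with $C_p$ independent of $m$. For a vector, a matrix, or the terms of a sum, the notation means that this holds \emph{for each entry or term}, with the same constants. By H\"older's inequality, the product of an $\cO(m^{-\gamma})$ variable and an $\cO(m^{-\gamma'})$ variable is $\cO(m^{-\gamma-\gamma'})$. It follows that, for a fixed point $z\in\R^n$ and a fixed map $f$ on $\R^n$ that is polynomial or Lipschitz,
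\begin{equation}\label{eq:stable}
z^m=z+\cO(m^{-1/2})\quad\Longrightarrow\quad f(z^m)=f(z)+\cO(m^{-1/2}).
\end{equation}

\subsection{The objects}
We define vectors $\bP_j,\bQ_j\in\R^m$, leaving their dependence on $m$ implicit. Let $\bP_1,\dots,\bP_d$ be the columns of $\bU^m(0)$, let $\bQ_1:=\bV^m(0)$, and for $j=1,2,\dots$ set
\begin{equation}\label{eq:PQ}
\bQ_{j+1}:=\bX\bP_j-\bQ_{j-d},\qquad
\bP_{j+d}:=\bX^\top\bQ_j-\bP_{j-1},
\end{equation}
where vectors with a non-positive index are zero. For the matrices $\bP,\bQ\in\R^{m\times\infty}$ with these columns, \eqref{eq:PQ} says precisely that
\begin{equation}\label{eq:intertwine}
\bX\bP=\bQ\LL\qquad\text{and}\qquad \bX^\top\bQ=\bP\LL^\top .
\end{equation}

To solve the recursion, we place each $\bP_j$ in the first half $\R^m\times\{0\}$ of $\R^{2m}$ and each $\bQ_j$ in the second half $\{0\}\times\R^m$. Then $\bX$ and $\bX^\top$ in~\eqref{eq:PQ} both become the symmetric matrix
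\[
\bH:=\begin{pmatrix}0&\bX^\top\\ \bX&0\end{pmatrix}.
\]
Draw the arrows $\bP_j\to\bQ_{j+1}$ and $\bQ_j\to\bP_{j+d}$, for $j\ge1$. They increase the index, and each member of the family has one outgoing arrow. Each also has one incoming arrow, except for
\[
\bw_0:=\bQ_1,\qquad \bw_1:=\bP_1,\quad\dots,\quad\bw_d:=\bP_d,
\]
which have none. So the family splits into $d+1$ infinite paths, starting at $\bw_0,\dots,\bw_d$. The predecessor of $\bP_j$ is $\bQ_{j-d}$, and that of $\bQ_j$ is $\bP_{j-1}$. Thus \eqref{eq:PQ} says that, along a path, the next vector is $\bH$ times the current one minus the previous one. The family is therefore a relabeling of
\begin{equation}\label{eq:relabel}
T_k(\bH)\bw_\ell,\qquad k\ge0,\quad 0\le\ell\le d,
\end{equation}
where the polynomials $T_k$ are given by
\begin{equation}\label{eq:T}
T_{-1}=0,\qquad T_0=1,\qquad T_{k+1}(x)=xT_k(x)-T_{k-1}(x).
\end{equation}
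These are rescaled Chebyshev polynomials of the second kind: by induction, $T_k(2\cos t)=\sin((k+1)t)/\sin t$. They satisfy
\begin{equation}\label{eq:product}
T_kT_{k'}=T_{|k-k'|}+T_{|k-k'|+2}+\dots+T_{k+k'},
\end{equation}
since both sides, evaluated at $2\cos t$ and multiplied by $2\sin^2t$, are equal to $\cos((k-k')t)-\cos((k+k'+2)t)$.

\subsection{Two estimates}
We begin with a standard bound on linear and quadratic forms.

\begin{lem}\label{lem:forms}
Let $n\le2m$, and let $\bh\in\R^n$ have independent centered entries. Let $\bg\in\R^n$ and $\bM\in\R^{n\times n}$ be independent of $\bh$. If $\bh$, $\bg$ and $\bM$ are $\cO(m^{-1/2})$, then so are
\[
\|\bh\|^2-\E[\|\bh\|^2],\qquad \bh^\top\bg,\qquad \bM\bh,\qquad\text{and}\qquad \bh^\top\bM\bh .
\]
\end{lem}

\begin{proof}
We use the following weak form of Burkholder's inequality: \emph{a sum of at most $2m$ martingale differences, each $\cO(m^{-1})$, is $\cO(m^{-1/2})$.} To check it, let $p\ge 2$ be even, let $\E[D\,|\,Y]=0$, and put $s=\|Y\|_{L^p}$ and $t=\|D\|_{L^p}$. In the binomial expansion of $\E[(Y+D)^p]$ the term linear in $D$ vanishes, so H\"older's inequality gives
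\[
\E[(Y+D)^p]\le s^p+2^pt^2\max(s,t)^{p-2}\le(s^2+2^pt^2)^{p/2}.
\]
Thus each difference adds at most $C_pm^{-2}$ to the squared $L^p$ norm of the sum, as required.

Now reveal $h_1,h_2,\dots$ one at a time, with $\bg$ or $\bM$ known from the start. The inequality applies to $\sum_a(h_a^2-\E[h_a^2])$, to $\sum_ah_ag_a$, and likewise to each entry of $\bM\bh$. Finally,
\[
\bh^\top\bM\bh=\sum_aM_{aa}h_a^2+\sum_ah_a\sum_{b<a}(M_{ab}+M_{ba})h_b .
\]
The first sum has at most $2m$ terms, each $\cO(m^{-3/2})$. For the second, apply the inequality to the inner sums and then to the outer one.
\end{proof}

The next lemma is the only information about the random matrix that we need.

\begin{lem}\label{lem:cheb}
For every $k\ge1$ we have $T_k(\bH)=\cO(m^{-1/2})$. Consequently,
\begin{equation}\label{eq:TT}
T_k(\bH)T_{k'}(\bH)=\delta_{kk'}\Id_{2m}+\cO(m^{-1/2})\qquad\text{for all fixed }k,k'\ge0 .
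\end{equation}
\end{lem}

\begin{proof}
The second claim follows from the first and~\eqref{eq:product}. For $I\subset\{1,\dots,2m\}$, let $\bH_I$ be $\bH$ with the rows and columns in $I$ deleted. We prove by induction on $k\ge1$ that $T_k(\bH_I)=\cO(m^{-1/2})$ for all $I$, with constants that depend on $I$ only through $|I|$. The case $k=1$ is clear, so let $k\ge2$.

Take any index $a\notin I$. Listing it first, write
\[
\bH_I=\begin{pmatrix}0&\bh^\top\\ \bh&\bH'\end{pmatrix},\qquad \bH'=\bH_{I\cup\{a\}} .
\]
The vector $\bh$ consists of zeros and of a row or column of $\bX$ with at most $|I|$ entries removed. It is independent of $\bH'$, and $1-|I|/m\le\E[\|\bh\|^2]\le1$. By the induction hypothesis, $T_j(\bH')=\cO(m^{-1/2})$ for $1\le j<k$. So Lemma~\ref{lem:forms} gives, for $0\le j<k$,
\begin{equation}\label{eq:small}
T_j(\bH')\bh=\cO(m^{-1/2}),\qquad \bh^\top T_j(\bH')\bh-\delta_{j0}=\cO(m^{-1/2}).
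\end{equation}

Split the column of $T_j(\bH_I)$ with index $a$ into its diagonal entry $s_j$ and the remaining vector $\bv_j$. Then $(s_{-1},\bv_{-1})=(0,0)$, $(s_0,\bv_0)=(1,0)$, and \eqref{eq:T} reads
\[
\bv_{j+1}=\bH'\bv_j-\bv_{j-1}+s_j\bh,\qquad s_{j+1}=\bh^\top\bv_j-s_{j-1}.
\]
The first equation is the recursion~\eqref{eq:T} for $\bH'$ with source term $s_j\bh$. Solving it and substituting in the second, we find
\[
\bv_k=\sum_{j=0}^{k-1}s_{k-1-j}\,T_j(\bH')\bh,\qquad
s_k=\sum_{j=0}^{k-2}s_{k-2-j}\big(\bh^\top T_j(\bH')\bh-\delta_{j0}\big).
\]
By the induction hypothesis, $s_0,\dots,s_{k-1}$ are $\cO(1)$. Hence \eqref{eq:small} shows that $\bv_k$ and $s_k$ are $\cO(m^{-1/2})$, with constants that do not depend on $a$.
\end{proof}

\subsection{Convergence of the family}
Consider the Gram matrices
\[
\bS:=\tfrac1m\bP^\top\bP\qquad\text{and}\qquad\tilde\bS:=\tfrac1m\bQ^\top\bQ .
\]

\begin{prop}\label{prop:family}
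The family~\eqref{eq:PQ} has the following properties.
\begin{enumerate}[(a)]
\item For fixed $i,j\ge1$, both $S_{ij}$ and $\tilde S_{ij}$ are equal to $\delta_{ij}+\cO(m^{-1/2})$.
\item As $m\to\infty$, $(\bP,\bQ)$ converges in distribution to $(\bGamma,\tilde\bGamma)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The vectors $\bh_\ell:=m^{-1/2}\bw_\ell$ are independent of each other and of $\bH$, and each can play the role of $\bh$ in Lemma~\ref{lem:forms}. By~\eqref{eq:TT}, two members of the family~\eqref{eq:relabel} satisfy
\[
\tfrac1m\big(T_k(\bH)\bw_\ell\big)^\top T_{k'}(\bH)\bw_{\ell'}
=\delta_{kk'}\,\bh_\ell^\top\bh_{\ell'}+\bh_\ell^\top\bM\bh_{\ell'},
\]
where $\bM=\cO(m^{-1/2})$ is a function of $\bH$. If $\ell=\ell'$, this is $\delta_{kk'}+\cO(m^{-1/2})$ by Lemma~\ref{lem:forms}. If $\ell\ne\ell'$, the same lemma shows first that $\bg:=\delta_{kk'}\bh_{\ell'}+\bM\bh_{\ell'}$ is $\cO(m^{-1/2})$, and then that $\bh_\ell^\top\bg$ is too.

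\smallskip
(b) Fix a linear combination $Y$ of finitely many entries of $\bP$ and $\bQ$. By L\'evy's theorem, it suffices to identify the limit of $\E[e^{\mathrm iY}]$. For $m$ large, write
\[
Y=\sum_{k,\ell}\bth_{k\ell}^\top\,T_k(\bH)\bw_\ell=\sum_{\ell}(\bth_{0\ell}+\br_\ell)^\top\bw_\ell,
\qquad
\br_\ell:=\sum_{k\ge1}T_k(\bH)\bth_{k\ell}.
\]
Here $\bth_{k\ell}\in\R^{2m}$ lists the coefficients given to the entries of $T_k(\bH)\bw_\ell$, and lies in the same half as that vector. The number and the values of the non-zero coefficients do not depend on $m$, so Lemma~\ref{lem:cheb} gives
\begin{equation}\label{eq:r}
\br_\ell=\cO(m^{-1/2}),\qquad \|\br_\ell\|^2=\sum_{k\ge1}\|\bth_{k\ell}\|^2+\cO(m^{-1/2}).
\end{equation}

The matrix $T_k(\bH)$ preserves the two halves if $k$ is even and swaps them if $k$ is odd. Hence $\br_\ell$ lies in the same half as $\bw_\ell$. In that half the entries of $\bw_\ell$ are i.i.d., and we call $\varphi_\ell$ their characteristic function. Since $\br_\ell$ is a function of $\bH$,
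\[
\E[e^{\mathrm iY}\,|\,\bH]=\prod_{\ell,a}\varphi_\ell(\theta_{0\ell,a}+r_{\ell,a}).
\]
By~\eqref{eq:laws} and Taylor's formula, for all real $\theta$ and $r$,
\[
|\varphi_\ell(\theta+r)-\varphi_\ell(\theta)e^{-r^2/2}|\le 2|r|
\qquad\text{and}\qquad
|\varphi_\ell(r)-e^{-r^2/2}|\le C|r|^3 .
\]
Replace each factor of the product by $\varphi_\ell(\theta_{0\ell,a})\exp(-r_{\ell,a}^2/2)$. All factors have modulus at most $1$, so the total error is at most the sum of the individual errors. The boundedly many factors with $\theta_{0\ell,a}\ne0$ contribute $\cO(m^{-1/2})$ each. The others, at most $2m(d+1)$ in number, contribute $\cO(m^{-3/2})$ each. Taking expectations and using~\eqref{eq:r}, we obtain
\[
\E[e^{\mathrm iY}]\longrightarrow
\Big(\prod_{\ell,a}\varphi_\ell(\theta_{0\ell,a})\Big)\exp\Big(-\frac12\sum_{\ell}\sum_{k\ge1}\|\bth_{k\ell}\|^2\Big).
\]
This is the characteristic function of independent entries, with law $\mu_U$ or $\mu_V$ for $k=0$ and law $\mathcal N(0,1)$ for $k\ge1$, which is the law of $(\bGamma,\tilde\bGamma)$.
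\end{proof}

\section{Proof of the main result}\label{sec:proof}

It remains to write GD in the family $(\bP,\bQ)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The argument has three steps, of which the first is purely algebraic.

\medskip\noindent{\bf Step 1: An exact expansion.}
We claim that, for all $m$ and $\kappa$,
\begin{equation}\label{eq:exact}
\bU^m(\kappa)=\bP\bA^m(\kappa),\quad
\bW^m(\kappa)=\bQ\bG^m(\kappa)\bP^\top,\quad
\bV^m(\kappa)=\bQ\bB^m(\kappa),
\end{equation}
where $(\bA^m,\bG^m,\bB^m)$ is defined by the initial condition~\eqref{eq:init} and the recursion
\begin{equation}\label{eq:coefficients}
\left\{
\begin{aligned}
\bA^m(\kappa+1)&=\bA^m(\kappa)-\tau[\LL+\tilde\bS\bG^m(\kappa)]^\top\bB^m(\kappa)(\bxi^m_\kappa)^\top,\\
\bG^m(\kappa+1)&=\bG^m(\kappa)-\tau\,\bB^m(\kappa)(\bxi^m_\kappa)^\top\bA^m(\kappa)^\top,\\
\bB^m(\kappa+1)&=\bB^m(\kappa)-\tau[\LL+\bG^m(\kappa)\bS]\bA^m(\kappa)\,\bxi^m_\kappa .
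\end{aligned}
\right.
\end{equation}
The Gram matrices occur only in $(\bG^m)^\top\tilde\bS\bB^m$ and $\bG^m\bS\bA^m$, whose non-zero rows have indices already present in $\bG^m$. So, as for~\eqref{eq:limit}, the coefficients at time $\kappa$ with an index larger than $d(\kappa+1)$ vanish, and all products are finite sums.

At $\kappa=0$, \eqref{eq:exact} is the definition of $\bP_1,\dots,\bP_d$ and $\bQ_1$. If it holds at time $\kappa$, then at that time \eqref{eq:intertwine} gives
\begin{align*}
\big[\bX+\tfrac1m\bW^m\big]^\top\bV^m&=\bP\,[\LL+\tilde\bS\bG^m]^\top\bB^m,\\
\bV^m(\bxi^m_\kappa)^\top(\bU^m)^\top&=\bQ\,\bB^m(\bxi^m_\kappa)^\top(\bA^m)^\top\bP^\top,\\
\big[\bX+\tfrac1m\bW^m\big]\bU^m&=\bQ\,[\LL+\bG^m\bS]\bA^m .
\end{align*}
Inserting these identities in~\eqref{eq:finite} yields \eqref{eq:exact} at time $\kappa+1$, which proves the claim. The last identity also shows that
\begin{equation}\label{eq:predictor}
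\lambda^m(\kappa)=\big([\LL+\bG^m(\kappa)\bS]\bA^m(\kappa)\big)^\top\tilde\bS\,\bB^m(\kappa).
\end{equation}

\medskip\noindent{\bf Step 2: Comparison with the limit system.}
The right-hand sides of \eqref{eq:coefficients} and \eqref{eq:predictor} are polynomials, independent of $m$, in finitely many entries of $\bA^m(\kappa)$, $\bG^m(\kappa)$, $\bB^m(\kappa)$, $\bxi^m_\kappa$, $\bS$ and $\tilde\bS$. When $\bS$ and $\tilde\bS$ are replaced by the identity, they become the polynomials that define \eqref{eq:limit} and $\lambda^\infty(\kappa)$. We deduce by induction that
\begin{equation}\label{eq:close}
\big(\bA^m(\kappa),\bG^m(\kappa),\bB^m(\kappa)\big)=\big(\bA(\kappa),\bG(\kappa),\bB(\kappa)\big)+\cO(m^{-1/2}).
\end{equation}
At $\kappa=0$ there is no error. If \eqref{eq:close} holds at time $\kappa$, then Proposition~\ref{prop:family}(a) and the rule~\eqref{eq:stable}, applied to~\eqref{eq:predictor}, give
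\begin{equation}\label{eq:lambdaclose}
\lambda^m(\kappa)=\lambda^\infty(\kappa)+\cO(m^{-1/2}).
\end{equation}
Since $\bxi_\kappa$ is Lipschitz, also $\bxi^m_\kappa=\bxi^\infty_\kappa+\cO(m^{-1/2})$. The same rule, applied to~\eqref{eq:coefficients}, now gives \eqref{eq:close} at time $\kappa+1$. Hence \eqref{eq:close} and \eqref{eq:lambdaclose} hold for every $\kappa$.

\medskip\noindent{\bf Step 3: Conclusion.}
Estimate~\eqref{eq:lambdaclose} is the bound~\eqref{eq:rate}. With $p=4$, Markov's inequality gives
\[
\PP\big(\|\lambda^m(\kappa)-\lambda^\infty(\kappa)\|>\varepsilon\big)\le C_{4,\kappa}\,\varepsilon^{-4}m^{-2}\qquad\text{for every }\varepsilon>0 .
\]
This is summable in $m$, so the Borel--Cantelli lemma yields almost sure convergence under any coupling.

Finally, fix finitely many entries of the weights at times $\kappa\le\kappa_*$. By~\eqref{eq:exact}, they are fixed polynomials in finitely many entries of $(\bP,\bQ)$ and of the coefficients. The former converge jointly in distribution to the corresponding entries of $(\bGamma,\tilde\bGamma)$, by Proposition~\ref{prop:family}(b). The latter converge in probability to the deterministic entries of $(\bA(\kappa),\bG(\kappa),\bB(\kappa))$, by~\eqref{eq:close}. By Slutsky's theorem, the chosen entries converge jointly in distribution to those of~\eqref{eq:limitweights}.
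\end{proof}

\end{document}
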